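# Dominant Sets in Smoothed Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dominant sets are computed by locally maximizing a quadratic form over the standard simplex, and exact solutions of such programs are believed to be hard to find in the worst case. We give a smoothed analysis. Suppose that the edge weights of a complete graph on $n$ vertices are independent, lie in $[0,1]$, and have densities of total variation at most $2/\sigma$. A randomized algorithm then finds a certified dominant set with probability at least $1-1/n$. The number of arithmetic operations is polynomial in $n$ if $1/\sigma$ is at most polylogarithmic, and is $n^{O(\log n/\log\log n)}$ if $1/\sigma$ is at most polynomial. The second bound also holds for finding an exact strict local maximizer of a quadratic function with bounded coefficients on the unit box, when only the linear term is perturbed.

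**Index Terms**—Clustering, dominant sets, quadratic optimization, smoothed analysis, local search.

## 1 Introduction

Pavan and Pelillo [13] proposed dominant sets as the edge-weighted counterpart of maximal cliques, and identified them with the nondegenerate local maximizers of a quadratic form over the simplex. Much of the appeal of this notion of a cluster is that simple ascent methods find one quickly in practice. Yet a maximal clique can always be found greedily, whereas no efficient method is known for a dominant set. Computing even a Karush-Kuhn-Tucker (KKT) point of a quadratic program is complete for the class CLS, both on the box [10] and on the simplex [11]. Finding a local optimum over a polytope is NP-hard [1].

Approximate KKT points can be found in time polynomial in the inverse of the tolerance [18]. To read a cluster off such a point, however, every vertex must be inside or outside it by a margin well above the tolerance. Existing guarantees for identifying the support depend on margins of this kind [5]. Generic data have positive margins [16], but these may be extremely small.

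Since similarities are measured with error, a natural framework is smoothed analysis [15], in which arbitrary data are slightly perturbed at random. In many discrete problems, a perturbation gives the *global* optimum a large margin [4]. That argument does not cover whichever local optimum an ascent happens to reach, because the ascent chooses among exponentially many faces after seeing the noise. For discrete local search, smoothed quasi-polynomial bounds are known for local max-cut [9], and polynomial bounds on complete graphs [3]. Quadratic KKT problems reduce to local max-cut [2], but this is a worst-case reduction, and smoothed bounds do not pass through it. For bimatrix games, hardness survives perturbation [6]. Work on random programs over the simplex has concentrated on the size of the supports [7], [14]. We are not aware of a published smoothed bound for the problems treated here.

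We prove that if the weights are independent, lie in $[0,1]$, and have densities of total variation at most $2/\sigma$, then a dominant set can be found with probability at least $1-\varepsilon$ in

$$N^{O\left(1+\frac{\log\min\{n,\,1/\sigma\}}{\log\log N}\right)}\ \text{operations},\qquad N=\left\lceil\frac{1000\,n}{\sigma\varepsilon}\right\rceil. \tag{1}$$

We also obtain a quasi-polynomial bound for box-constrained programs in which the quadratic part is not perturbed at all.

The algorithm approaches the input along a random walk. At every step, it resumes the ascent from the best point it has ever visited. This forces the current point to move, on average, at most polynomially faster than the walk, at every time scale. Over a short period, therefore, only vertices with a small margin can change status, and few faces are within reach. Fresh noise then removes all but a $1/\log N$ fraction of the small margins, and the argument repeats on a shorter period. Revealing data gradually is an idea found in [4] and in stochastic localization [8], and restarting from the best past point is akin to following the perturbed leader [12].

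## 2 Dominant Sets Under Random Perturbations

Let $n\ge3$, let $\sigma,\varepsilon\in(0,1]$, and let $N$ be as in (1). In Sections 2 and 3, weight matrices are symmetric with zero diagonal. We regard them as vectors indexed by the pairs $i<j$, so that $\|A\|_\infty$ is the largest absolute value of an entry. The standard simplex is $\Delta$, the all-ones vector is $e$, and $f_A(x)=x^{\mathrm T}Ax$. For a set $S$ of vertices, $Z_S$ is the space of vectors supported on $S$ whose components sum to zero.

By [13, Lemma 2 and the proof of Theorem 1], a nonempty set $S$ is dominant if and only if:

- (D1) $f_A$ is negative definite on $Z_S$;
- (D2) the maximizer $x^*$ of $f_A$ among vectors supported on $S$ with sum one is positive on $S$;
- (D3) $(Ax^*)_j<(Ax^*)_i$ for all $i\in S$ and $j\notin S$.

These conditions can be tested in $O(n^3)$ operations. In particular, $\{i,j\}$ is dominant exactly when $a_{ij}>0$ and $a_{ik}+a_{jk}<a_{ij}$ for every other vertex $k$. An *operation* is an arithmetic operation or comparison on real numbers, or a draw of a uniform or Gaussian random variable.

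**Definition 1.** *A probability density on $\mathbb R$ is* $\sigma$-smooth *if its total variation is at most $2/\sigma$. A random matrix is* $\sigma$-smooth *if its entries $a_{ij}$, $i<j$, are independent and have $\sigma$-smooth densities supported in $[0,1]$.*

Every unimodal density bounded by $1/\sigma$ qualifies. For example, an adversary may choose a subinterval of length $\sigma$ for each edge, from which the weight is drawn uniformly. A $\sigma$-smooth density is bounded by $1/\sigma$. Translating it by $u$ changes the distribution by at most $|u|/\sigma$ in total variation distance.

For a matrix $B$ and a point $x\in\Delta$, the *slack* of vertex $i$ is

$$\mu_i=\max_j(Bx)_j-(Bx)_i .$$

**Definition 2.** *Let $0<\eta<1$. The point $x$ is* $\eta$-stable *for $B$ if:*

1. $\min\{x_i,\mu_i\}\le\eta$ *for all $i$;*
2. $f_B(v)<\eta\|v\|_2^2$ *for all nonzero $v\in Z_S$, where $S=\{i:x_i>\eta\}$.*

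**Lemma 1.** *There is a deterministic ascent which, from any point of $\Delta$, reaches an $\eta$-stable point without decreasing $f_B$. It uses $O(n^3M^2\eta^{-3})$ operations, where $M=\max\{1,\|B\|_\infty\}$.*

**Proof.** If $x_i,\mu_i>\eta$, move mass $u=\eta/(2M)$ from $i$ to a vertex $j$ of zero slack. The gain is $2u\mu_i-2u^2b_{ij}\ge\eta^2/(2M)$.

Gaussian elimination either verifies the second condition or produces a violating vector $v$. Scale it so that $\|v\|_\infty=\eta$. Both $x+v$ and $x-v$ lie in $\Delta$, and the better one gains at least $f_B(v)\ge\eta^3$. Since $|f_B|\le M$ on $\Delta$, the bound follows. □

The next lemma collects what we need about the input. Put

$$h=\lceil2200\,\sigma^{-2}+4\ln N\rceil .$$

**Lemma 2.** *With probability at least $1-2/N$, a $\sigma$-smooth matrix $A$ has both of the following properties:*

1. $a_{ij}\ge N^{-4}$ *and* $|a_{ik}+a_{jk}-a_{ij}|\ge N^{-4}$ *for all distinct $i,j,k$;*
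2. *if $f_A(v)\le\|v\|_2^2$ for all $v\in Z_S$, then $|S|\le2h$.*

**Proof.** The first property fails with probability at most $2n^3N^{-4}/\sigma\le1/N$.

For the second, it suffices to consider sets of size $2h+1$. Label such a set $\{0,1,\dots,2h\}$. In the basis $e_i-e_0$ of $Z_S$, where the $e_i$ are coordinate vectors, the form $\|v\|_2^2-f_A(v)$ has the matrix $K$ with

$$K_{ii}=2+2a_{0i}\le4,\qquad K_{ij}=1+a_{0i}+a_{0j}-a_{ij}\quad(i\ne j).$$

Condition on all $a_{0i}$ and on the leading $j\times j$ block $K_j$, assumed positive semidefinite. For the next block to be positive semidefinite, its $j$ new off-diagonal entries must form a point of the ellipsoid $\{K_j^{1/2}u:\|u\|_2\le2\}$.

Hadamard's inequality gives $\det K_j\le4^j$, and the unit ball has volume at most $(2\pi \mathrm e/j)^{j/2}$. So the ellipsoid has volume at most $(17/\sqrt j)^j$. The new entries are independent, with densities at most $1/\sigma$. For $j\ge h$, the conditional probability is therefore at most $(17/(\sigma\sqrt j))^j\le\exp(-j)$.

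Multiplying over $h\le j<2h$, we see that $K$ is positive semidefinite with probability at most $\exp(-h^2)\le N^{-4h}$. A union bound over at most $N^{2h+1}$ sets gives at most $1/N$. □

Because the diagonal is not perturbed, the noise acts degenerately near the edges of the simplex. The following two lemmas show that this is harmless when no pair is dominant. Call a point of $\Delta$ *spread* if at least three of its components are at least $N^{-6}$.

**Lemma 3.** *Let the off-diagonal entries of $A$ lie in $[N^{-4},1]$. Suppose that for every pair $\{i,j\}$ there is another vertex $k$ with $a_{ik}+a_{jk}-a_{ij}\ge N^{-4}$. If $\|B-A\|_\infty\le N^{-7}$ and $\eta\le N^{-7}$, then every $\eta$-stable point for $B$ is spread.*

**Proof.** Otherwise, order the components so that $x_1\ge x_2\ge\cdots$, with $x_3<N^{-6}$. For every $k$,

$$|(Bx)_k-a_{k1}x_1-a_{k2}x_2|\le nN^{-6}+N^{-7}.$$

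Since $x_1>\eta$, we have $\mu_1\le\eta$. Hence

$$a_{k1}x_1+a_{k2}x_2\le a_{12}x_2+N^{-5}\qquad\text{for all }k.$$

Taking $k=2$ gives $x_1-x_2\le1/N$. Taking the vertex supplied for the pair $\{1,2\}$ gives $x_2\le1/N$. This contradicts $x_1+x_2\ge1-nN^{-6}$. □

Define

$$\Phi(x)=(2x_ix_j)_{i<j},\qquad \Psi(z,v)=(z_iv_j+z_jv_i)_{i<j}.$$

Then $f_A(x)=\langle A,\Phi(x)\rangle$ and $v^{\mathrm T}Az=\langle A,\Psi(z,v)\rangle$. Also, $\|\Phi(x)\|_2\le1$ on $\Delta$.

**Lemma 4.** *If $y$ is spread, then for all $v\in\mathbb R^n$ and $x\in\Delta$,*

$$\|\Psi(y,v)\|_2\ge N^{-13}\|v\|_2,\qquad \|x-y\|_\infty\le N^{12}\|\Phi(x)-\Phi(y)\|_2. \tag{2}$$

**Proof.** Suppose that $z\in\Delta$ has three components at least $\theta$. Given $i$, choose two of them, $z_j$ and $z_k$, with $j,k\ne i$. The entries of $\Psi=\Psi(z,v)$ satisfy

$$z_k\Psi_{ij}+z_j\Psi_{ik}-z_i\Psi_{jk}=2z_jz_kv_i .$$

Thus $\|\Psi(z,v)\|_2\ge2\theta^2\|v\|_\infty$. The first inequality follows with $z=y$ and $\theta=N^{-6}$. For the second, take $z=(x+y)/2$ and $\theta=N^{-6}/2$, and use $\Phi(x)-\Phi(y)=2\Psi(z,x-y)$. □

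## 3 From Approximate Optima to Dominant Sets

Set

$$d_1=\min\{n,2h\},\qquad d_\ell=\lfloor d_{\ell-1}/\log_3N\rfloor ,$$

and let $L$ be the first index with $d_L=0$. Then $L\le n$ and

$$L=O\!\left(1+\frac{\log\min\{n,1/\sigma\}}{\log\log N}\right). \tag{3}$$

For $0\le\ell\le L+1$, define the scales and the corresponding numbers of steps by

$$r_\ell=N^{-8-50\ell},\qquad \tau=r_{L+1},\qquad m_\ell=(r_\ell/\tau)^2 .$$

Finally, put $T=m_0$ and $\eta=\tau^2N^{-5}$. The algorithm uses $\sigma$ and $\varepsilon$, but nothing else about the distribution of its input $A$.

1. If some pair is dominant, return it.
2. Draw $t$ uniformly from $\{T+1,\dots,2T\}$. Draw matrices $G_1,\dots,G_t$ with independent $\mathcal N(0,\tau^2)$ entries above the diagonal. For $0\le k\le t$, put $A_k=A-(G_{k+1}+\dots+G_t)$. Report failure if some $\|A_k\|_\infty$ exceeds 2.
3. Obtain $x(0)$ by running the ascent for $A_0$ from the barycenter. For $k=1,\dots,t$, obtain $x(k)$ by running the ascent for $A_k$ from the first of $x(0),\dots,x(k-1)$ that maximizes $f_{A_k}$.
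4. Test whether $\{i:x_i(t)>\eta\}$ is dominant. Return it if so, and report failure otherwise.

We analyze the algorithm through a *forward experiment*. There, $A_0$ has the distribution of the input and is independent of $t,G_1,G_2,\dots$. We put $A_k=A_0+G_1+\dots+G_k$, and the algorithm receives $A_t$ together with the random choices $t,G_1,\dots,G_t$. For the analysis, $x(k)$ is defined by the rule of Step 3 for all $k\le3T$, whatever happens in Steps 1 and 2.

**Lemma 5.** *The failure probabilities of the algorithm and of the forward experiment differ by at most $1/N$.*

**Proof.** Given the random choices, the two input distributions are translates of each other by $W=G_1+\dots+G_t$. By independence of the entries, their total variation distance is at most $\|W\|_1/\sigma$. Its expectation is at most $n^2r_0/\sigma\le1/N$. □

From now on, probabilities refer to the forward experiment. The next lemma is the reason for keeping past points. If two distant points are nearly equally good, further noise makes the better one gain in expectation, and the total gain available is bounded. We state the lemma in a form that will also serve in Section 4.

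**Lemma 6.** *Let $F_w(x)=q(x)+\langle w,\Phi(x)\rangle$, where $q$ and $\Phi$ are any continuous maps on a compact set. Let $w_k$ be a random walk from a fixed $w_0$, with independent $\mathcal N(0,\tau^2I)$ steps. Suppose that $x(k)$ is determined by $w_0,\dots,w_k$ and that*

$$F_{w_k}(x(k))\ge F_{w_k}(x(j))\qquad\text{for all }j\le k.$$

*Put $V_k=\mathbb E\,F_{w_k}(x(k))$. If $1\le m\le T$, and $t$ is uniform on $\{T+1,\dots,2T\}$ and independent of the walk, then*

$$\mathbb E\,\|\Phi(x(t))-\Phi(x(t-m))\|_2\le\frac{6\,\tau\sqrt m}{\tau^2T}\,(V_{3T}-V_0). \tag{4}$$

**Proof.** For $j\le k$, the increment $w_k-w_j$ has mean zero and is independent of $x(j)$. Hence $\mathbb E\,F_{w_k}(x(j))=V_j$, and $V_k$ is nondecreasing.

Fix $k\ge m$, and write $x=x(k)$ and $y=x(k-m)$. Let

$$g=F_{w_k}(x)-F_{w_k}(y)\ge0,\qquad \xi=\langle w_{k+m}-w_k,\ \Phi(y)-\Phi(x)\rangle .$$

At time $k+m$, both $x$ and $y$ are past points. Therefore

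$$F_{w_{k+m}}(x(k+m))\ \ge\ F_{w_{k+m}}(x)+(\xi-g)_+\ \ge\ F_{w_{k+m}}(x)+\xi_+-g .$$

We have $\mathbb E\,g=V_k-V_{k-m}$. Given the walk up to time $k$, the variable $\xi$ is a centered Gaussian with standard deviation $\tau\sqrt m\,\|\Phi(x)-\Phi(y)\|_2$. Taking expectations yields

$$\frac{\tau\sqrt m}{\sqrt{2\pi}}\ \mathbb E\,\|\Phi(x)-\Phi(y)\|_2\le V_{k+m}-V_{k-m}.$$

Summed over $T<k\le2T$, the right-hand side telescopes to at most $2m(V_{3T}-V_0)$. Divide by $T$ and use $2\sqrt{2\pi}<6$. □

Call a run *regular* if:

- (R1) $A_0$ has the two properties of Lemma 2;
- (R2) $\|A_k-A_0\|_\infty\le N^{-7}$ for all $k\le t$, and $\|A_t-A_{t-m_\ell}\|_\infty\le Nr_\ell$ for $1\le\ell\le L+1$;
- (R3) $\|\Phi(x(t))-\Phi(x(t-m_\ell))\|_2\le12N^{17}r_\ell$ for $1\le\ell\le L+1$.

Call it *hard* if it is regular and $A_t$ has no dominant pair. A regular run that is not hard succeeds in Step 1. Put $\rho_\ell=N^{31}r_\ell$.

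**Lemma 7.** *A run is regular with probability at least $1-(L+4)/N$. In a hard run, every $x(k)$ with $k\le t$ is spread, and for $1\le\ell\le L+1$,*

$$\|x(t)-x(t-m_\ell)\|_1\le N^{30}r_\ell . \tag{5}$$

*Moreover, each component and each slack at time $t$ is within $\rho_\ell$ of its value at time $t-m_\ell$.*

**Proof.** Condition (R1) fails with probability at most $2/N$. Gaussian tail bounds and Lévy's maximal inequality show that (R2) fails with probability at most $1/N$.

Apply Lemma 6 conditionally on $A_0$. Here $\tau^2T=N^{-16}$, $V_0\ge0$, and $V_{3T}\le1+\mathbb E\|A_{3T}-A_0\|_2\le2$. For $m=m_\ell$, the expectation in (4) is thus at most $12N^{16}r_\ell$. By Markov's inequality, (R3) fails with probability at most $(L+1)/N$.

In a hard run, the off-diagonal entries of $A_t$ are positive. So every pair $\{i,j\}$ has a third vertex $k$ for which $a_{ik}+a_{jk}-a_{ij}\ge0$ in $A_t$. The same expression is at least $-3N^{-7}$ in $A_0$, and hence at least $N^{-4}$ by (R1). Lemma 3 now shows that all the points are spread.

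Inequality (5) follows from (R3) and Lemma 4. Finally,

$$\|A_tx(t)-A_{t-m_\ell}x(t-m_\ell)\|_\infty\le2N^{30}r_\ell+Nr_\ell ,$$

and slacks change by at most twice this amount. □

Given a threshold $\delta\ge\eta$, classify the vertices at time $t$ as *present*, *out*, or *undecided*:

$$P(\delta)=\{i:x_i(t)>\delta\},\qquad O(\delta)=\{i:\mu_i>\delta\},\qquad J(\delta)=\{i:x_i(t)\le\delta,\ \mu_i\le\delta\}.$$

By stability, these three sets form a partition. For $1\le\ell\le L$, let

$$\delta_\ell=3\rho_{\ell+1}=3N^{-19}r_\ell .$$

**Proposition 1.** *The probability that a run is hard and $J(\delta_L)\ne\emptyset$ is at most $LN^{-2}$.*

**Proof.** Fix $\ell\le L$. Condition on $t$ and on $A_0,\dots,A_{t-m_\ell}$, which we call *the past*. Write

$$B=A_{t-m_\ell},\quad y=x(t-m_\ell),\quad G=A_t-B,\quad x=x(t),\quad r=r_\ell,\quad\delta=\delta_\ell .$$

The past determines $B$ and $y$, and the entries of $G$ are independent $\mathcal N(0,r^2)$ variables. Only pasts in which $y$ is spread can lead to a hard run, so assume that it is.

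For disjoint sets $P\ne\emptyset$ and $J$, consider the affine subspace

$$H(P,J)=\{(\lambda e-Bz)_{P\cup J}:\ \lambda\in\mathbb R,\ z\text{ supported on }P,\ e^{\mathrm T}z=1\}$$

of $\mathbb R^{P\cup J}$. Its dimension is at most $|P|$. Let $E(P,J)$ be the event that $(Gy)_{P\cup J}$ lies within Euclidean distance $N^2\delta$ of it.

By Lemma 4, the Gaussian vector $Gy$ has standard deviation at least $N^{-13}r$ in every unit direction. Project it onto a $|J|$-dimensional subspace of $\mathbb R^{P\cup J}$ orthogonal to $H(P,J)$. Bounding the density of the projection, we obtain

$$\Pr[E(P,J)\mid\text{past}]\le\left(\frac{2N^2\delta}{\sqrt{2\pi}\,N^{-13}r}\right)^{|J|}\le N^{-3|J|}. \tag{6}$$

We claim that, in a hard run, $E(P,J)$ occurs for $P=P(\delta)$ and every $J\subseteq J(\delta)$. The set $P$ is nonempty because $\delta<1/n$. Obtain $z$ from $x$ by moving all the mass outside $P$ to one vertex of $P$, so that $\|x-z\|_1\le2n\delta$. Then

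$$Gy=A_tx-Bz-B(x-z)-G(x-y).$$

On $P\cup J$, the entries of $A_tx$ are within $\delta$ of $\lambda=\max_j(A_tx)_j$. The entries of $B(x-z)$ are at most $4n\delta$ in absolute value. By (R2) and (5), those of $G(x-y)$ are at most $N^{31}r^2\le\delta$. The distance from $H(P,J)$ is therefore at most $6n^{3/2}\delta\le N^2\delta$, as claimed.

We now show by induction that hard runs satisfy

$$|J(\delta_\ell)|\le d_\ell , \tag{7}$$

discarding an event of probability at most $N^{-2}$ for each $\ell$.

Let $\ell=1$. Stability and (R2) give $f_{A_0}(v)\le(\eta+nN^{-7})\|v\|_2^2\le\|v\|_2^2$ on $Z_{P(\delta_1)}$. So $|P(\delta_1)|\le d_1$ by (R1). If (7) fails, then $E(P,J)$ occurs for some pair with $|P|\le d_1$ and $|J|=d_1+1$. There are at most $N^{2d_1+1}$ such pairs, and (6) bounds the total probability by $N^{-2}$.

Let $\ell\ge2$. Classify the vertices at time $t-m_\ell$ with threshold $2\rho_\ell$. This gives sets $P',O',J'$ that are determined by the past. In a hard run, Lemma 7 and the inequality $\delta_\ell\le\rho_\ell$ imply

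$$P'\subseteq P(\delta_\ell),\qquad O'\subseteq O(\delta_\ell),\qquad J'\subseteq J(3\rho_\ell)=J(\delta_{\ell-1}).$$

By the last inclusion and the induction hypothesis, we need only consider pasts with $|J'|\le d_{\ell-1}$. By the first two, the partition at time $t$ with threshold $\delta_\ell$ arises from $P',O',J'$ by redistributing $J'$. It thus belongs to a list, determined by the past, of at most

$$3^{d_{\ell-1}}\le N^{d_\ell+1}$$

partitions. Apply (6) to those with at least $d_\ell+1$ undecided vertices. Their total probability is at most $N^{-2(d_\ell+1)}\le N^{-2}$.

This proves (7), and the proposition follows because $d_L=0$. □

It remains to pass from the approximate optimum to an exact one.

**Theorem 1.** *The algorithm never returns a set that is not dominant, and it stops within the number of operations given in (1). If the input is $\sigma$-smooth, it returns a dominant set with probability at least $1-\varepsilon$ over the input and its own random choices.*

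**Proof.** Every returned set has been tested. By Lemma 1, the cost is $O(T^2n^2+Tn^3\eta^{-3})=N^{O(L)}$, which is (1) in view of (3).

Consider a hard run with $J(\delta_L)=\emptyset$, and put $x=x(t)$ and $S=P(\delta_L)$. Stability gives

$$x_i>\delta_L,\ \ \mu_i\le\eta\quad(i\in S),\qquad x_j\le\eta,\ \ \mu_j>\delta_L\quad(j\notin S). \tag{8}$$

So $S$ is the set tested in Step 4. Since $m_{L+1}=1$, Lemma 7 shows that $S$ coincides with

$$S'=\{i:x_i(t-1)>2\rho_{L+1}\},$$

which is determined before $G_t$ is revealed.

To bound the curvature, we average over a shift of the spectrum, as in Wegner's estimate [17]. Condition on $t$ and $A_0,\dots,A_{t-1}$, assuming $|S'|\ge2$, as holds in every hard run. Write

$$G_t=g\,(ee^{\mathrm T}-I)+G',$$

where $g$ is the mean of the off-diagonal entries of $G_t$. Then $g$ is a Gaussian of standard deviation at least $\tau/n$, independent of $G'$. On $Z_{S'}$, the first summand contributes $-g\|v\|_2^2$ to the quadratic form. Hence the largest eigenvalue $\beta$ of $f_{A_t}$ on $Z_{S'}$ equals $-g$ plus a variable independent of $g$. With $\gamma=\tau N^{-2}$, it follows that

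$$\Pr[\,|\beta|\le\gamma\,]\le n\gamma/\tau\le1/N .$$

Discard this event. Stability gives $\beta<\eta\le\gamma$, so $\beta<-\gamma$. This proves (D1).

Obtain $z$ from $x$ by moving the mass outside $S$ into $S$. By (8), we have $\|z-x\|_1\le2n\eta$, and the orthogonal projection of $A_tz$ onto $Z_S$ has norm at most $5n^{3/2}\eta$. The maximizer $x^*$ in (D2) therefore satisfies $\|x^*-z\|_2\le5n^{3/2}\eta/\gamma$. Consequently,

$$\|x^*-x\|_1\le7n^2\eta/\gamma\le\tau/10\le\delta_L/10 .$$

Together with (8), this proves (D2). For $i\in S$ and $j\notin S$, it also gives

$$(A_tx^*)_i-(A_tx^*)_j\ge\delta_L-\eta-4\|x^*-x\|_1>0,$$

which is (D3).

Adding the exceptional probabilities from Lemmas 5 and 7, Proposition 1, and the curvature bound, we find that the algorithm fails with probability at most $(L+7)/N\le\varepsilon$. □

Take $\varepsilon=1/n$ and fix $c>0$. If $\sigma\ge(\log n)^{-c}$, the cost is $n^{O(1+c)}$. In particular, it is polynomial for every fixed noise level. If $\sigma\ge n^{-c}$, the cost is $n^{O(\log n/\log\log n)}$. By comparison, testing all the supports permitted by Lemma 2 takes $n^{O(\sigma^{-2}+\log n)}$ operations. That bound is not polynomial for any $\sigma$, and gives nothing beyond exhaustive search once $\sigma\le n^{-1/2}$.

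## 4 Quadratic Programs on a Box

The method also applies when the quadratic part is chosen entirely by an adversary. Consider the program

$$\begin{array}{ll}\text{maximize}& x^{\mathrm T}Qx+w^{\mathrm T}x\\ \text{subject to}& x\in[0,1]^n,\end{array} \tag{9}$$

whose KKT problem is CLS-complete in the worst case [10].

**Theorem 2.** *Let $Q$ be any fixed symmetric matrix with entries in $[-1,1]$. Let the components of $w$ be independent, with $\sigma$-smooth densities supported in $[-1,1]$. With probability at least $1-\varepsilon$, a randomized algorithm finds and certifies an exact strict local solution of (9) in $N^{O(1+\log n/\log\log N)}$ operations.*

**Proof.** Use the parameters of Section 3, but with $d_1=n$. Write $g=2Qx+w$ for the gradient, and put $\bar x_i=\min\{x_i,1-x_i\}$. Call $x$ $\eta$-stable if:

1. $g_i\le\eta$ whenever $x_i<1-\eta$, and $g_i\ge-\eta$ whenever $x_i>\eta$;
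2. $v^{\mathrm T}Qv<\eta\|v\|_2^2$ for all nonzero $v$ supported on $\{i:\bar x_i>\eta\}$.

If the first condition fails, a coordinate step of length $\eta/2$ gains at least $\eta^2/4$. If the second fails, a step as in Lemma 1 gains at least $\eta^3$. This defines the ascent.

Run Steps 2 and 3 with a walk $w_k$ in place of $A_k$, starting the first ascent at the center of the box. At the end, let $S=\{i:\bar x_i(t)>\eta\}$. Round the other coordinates to their nearest bounds and solve $g_S=0$. Accept the solution if $Q_S$ is negative definite, the coordinates in $S$ lie in $(0,1)$, and the gradient points strictly out of the box at all the other coordinates. These conditions certify a strict local solution. The cost is $N^{O(L)}$.

Lemma 5 holds with the same proof. Apply Lemma 6 with $\Phi(x)=x$, for which $V_{3T}-V_0\le5n^2$. Outside an event of probability at most $(L+2)/N$, the walk satisfies (R2), and

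$$\|x(t)-x(t-m_\ell)\|_2\le30n^2N^{17}r_\ell\qquad(1\le\ell\le L+1).$$

So (5) holds, and each $\bar x_i$ and each $|g_i|$ changes by at most $\rho_\ell$ between the two times.

Define $P(\delta)$, $O(\delta)$, and $J(\delta)$ using $\bar x_i$ and $|g_i|$ in place of $x_i$ and $\mu_i$. For $i\notin P(\delta_\ell)$, the bound nearest to $x_i(t)$ is also the one nearest to $x_i(t-m_\ell)$. Denote the latter by $b_i$, and note that it is determined by the past. Now put

$$H(P,J)=\{-2(Qz)_{P\cup J}:\ z_i=b_i\text{ for all }i\notin P\},$$

an affine space of dimension at most $|P|$. For $P=P(\delta_\ell)$ and $J=J(\delta_\ell)$, the vector $(w_t)_{P\cup J}$ lies within $(2n+1)\sqrt n\,\delta_\ell\le N^2\delta_\ell$ of this space. Given the past, $w_t$ is Gaussian with covariance $r_\ell^2I$, so the bound (6) holds for these events. The case $\ell=1$ of (7) is trivial, and the induction step is unchanged. Thus $J(\delta_L)=\emptyset$ outside a further event of probability at most $LN^{-2}$.

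As before, $S$ and the bounds $b_i$, $i\notin S$, are then determined at time $t-1$. If $S\ne\emptyset$, let $\beta$ be the largest eigenvalue of $Q_S$, with unit eigenvector $v$. Suppose that $|\beta|\le\gamma=\tau N^{-2}$. Multiplying $g_S$ by $v$ gives

$$\bigl|v^{\mathrm T}(w_t)_S+2v^{\mathrm T}Q_{S,S^c}\,b\bigr|\le\sqrt n\,\eta+2\sqrt n\,\gamma+2n^{3/2}\eta\le3\sqrt n\,\gamma .$$

Given the walk up to time $t-1$, the expression inside the absolute value is Gaussian with variance $\tau^2$. So this event has probability at most $1/N$. Outside it, stability forces $\beta<-\gamma$.

After rounding, $\|g_S\|_2\le3n^{3/2}\eta$. Hence the computed point is within $\tau/10$ of $x(t)$ in the 1-norm, and each component of the gradient changes by at most $\tau/5$. All the margins exceed $\delta_L>\tau$, so the point is accepted. The exceptional probabilities add up to at most $(L+5)/N\le\varepsilon$. □

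## 5 Conclusions

Under independent smooth perturbations of the weights, an exact dominant set can be found in quasi-polynomial time when the noise level is inverse polynomial. The time is polynomial when the noise level is at least inverse polylogarithmic. The proof does not show that all local optima have large margins. It shows that a search which learns the data gradually, and remembers its past, reaches one that does.

The results have limits. The constants in the exponents are large, so the algorithm is not a practical proposal, and the analysis does not cover replicator dynamics run directly on the input. It also concerns a single cluster: after a dominant set is peeled off, the remaining weights need no longer satisfy Definition 1. We have not obtained a bound polynomial in both $n$ and $1/\sigma$, and we leave open whether one exists.
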